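# Causally Faithful Implementations of Image Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal explanations of image classifications are defined on a model that collapses the network into a single node. If the neurons become variables of the model, the definition of actual cause allows any of them to be frozen, and the explanations can change completely. We ask whether a classifier can be implemented so that they do not change, and at what cost.

We prove that a constant factor suffices. Every two-class network with $s$ standard neurons and $n$ pixels has an equivalent with $7s+6n$ neurons in which white-box and black-box explanations coincide, for all images and all masking values. The overhead for $C$ classes is $O(\log C)$. The classical way to obtain this guarantee, a hazard-free circuit, can require exponential size.

We also locate the limits of the result. For binary neurons there is a dichotomy: every finite set of gates containing AND and OR has either constant or exponential worst-case overhead. Three-input majority gives the former, and two-input gates give the latter. If all individual connections can be frozen, the overhead is exponential even for real-valued networks.

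## 1 Introduction

Chockler, Kelly, Kroening, and Sun (2026) explain a classification by a minimal set of pixels that yields the original label when the rest of the image is masked. They model the classifier as a causal model of depth 2 and prove that their explanations are actual causes in the sense of Halpern (2015). That definition permits a *contingency*, a set of variables frozen at their actual values while the cause is altered. The proof of equivalence relies on the fact that their model contains nothing worth freezing.

A real network has millions of neurons that could be frozen. Holding an inhibitory neuron at its value on the masked image may let a few pixels produce a label that they could never produce otherwise. An auditor who sees the neurons and a user who sees only labels can therefore apply the same definition to the same classifier and name different causes. The user's answer depends only on the function computed, while the auditor's depends on the implementation.

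We study four research questions.

- **RQ1** How much can explanations change when the neurons are added to the causal model?
- **RQ2** Does every classifier have an efficient implementation for which they do not change?
- **RQ3** Which types of neuron make this possible?
- **RQ4** Does the answer survive if connections, too, are variables of the model?

The change can be drastic. In a random ReLU network, every single pixel becomes an explanation, although black-box explanations need $\Omega(\sqrt{n/\log n})$ pixels (Proposition 4.2).

Our main result is that this gap can always be removed cheaply (Theorems 5.2 and 5.3). The new network evaluates the classifier several times and uses its earlier answers to saturate its later neurons. A frozen neuron in the last evaluation then pushes towards the label of the image from which its value came. In fact, copying any set of activations from one image into the run on another can only produce one of their two labels.

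Theorem 6.2 classifies the Boolean gates that support such a construction. Theorem 6.3 shows that no efficient construction tolerates the freezing of all connections. Both lower bounds are unconditional.

Section 2 reviews earlier work, and Section 3 recalls actual causality. Section 4 defines the two causal models. Section 5 gives the construction and Section 6 its limits. Deferred proofs are in the appendices.

## 2 Related Work

The depth-2 view of classifiers is due to Chockler and Halpern (2024) and Chockler et al. (2026). Kelly and Chockler (2025) extend it to necessary explanations and to masking by another image, and our results cover both. Strobel et al. (2026) add causal structure among the inputs of a network. Chockler et al. (2008) study causes in Boolean circuits. Halpern (2016b) shows that adding variables to a model can change its causes even when all existing relations are preserved. To our knowledge, the cost of implementing a function so that its causes are preserved has not been studied.

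Freezing a neuron at its value on another input is known in interpretability as *activation patching* (Vig et al. 2020; Geiger et al. 2021). The version for connections is *path patching* (Goldowsky-Dill et al. 2023). Makelov et al. (2023) show that patching can mislead by activating a dormant pathway.

The closest mathematical work concerns *hazard-free circuits*. Such a circuit, evaluated in three-valued logic with some inputs unknown, gives a definite output whenever the known inputs determine it. Hazard-free circuits preserve causes (Section 6.3), and Huffman (1957) constructs them with exponential size. Ikenmeyer et al. (2019) prove that exponential size can be necessary, because hazard-free and monotone complexity coincide for monotone functions. They handle $k$ unknown inputs with overhead $n^{O(k)}$. Friedrichs et al. (2018) achieve overhead $O(k)$ in a clocked model with special registers. We preserve causes of every size with constant overhead and ordinary neurons. Our lower bounds extend the reduction to monotone circuits to a weaker requirement and to real-valued networks.

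Several ingredients are borrowed. The doubled network of Section 5.1 is that of interval bound propagation (Gowal et al. 2018) and dual-rail logic. The idea of making faults one-sided in such a network appears in precharged circuits (Tiri and Verbauwhede 2004) and in protection against reset attacks (Ishai et al. 2006). There, the direction of the faults is fixed in advance. Here it must depend on the label, and the neurons that compute the label can themselves be frozen. Section 5.4 uses frameproof codes (Boneh and Shaw 1998).

## 3 Background on Actual Causality

We follow Halpern (2016a). A causal model $M$ assigns an equation to each endogenous variable, with no cyclic dependencies. A *context* $\vec u$ fixes the exogenous variables and hence the *actual values* of all the others. An intervention replaces the equations of some variables by constants.

**Definition 3.1** (Actual cause; Halpern 2015). $\vec X=\vec x$ is an *actual cause* of $\varphi$ in $(M,\vec u)$ if:

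- **AC1.** Both $\vec X=\vec x$ and $\varphi$ hold in $(M,\vec u)$.
- **AC2.** Some intervention on $\vec X$ falsifies $\varphi$ while some set $\vec W$ of other variables is held at its actual values.
- **AC3.** No proper subset of $\vec X$ satisfies AC2.

The *degree of responsibility* of the cause, in the form used by Chockler et al. (2026), is $1/(|\vec X|+|\vec W|)$ for the smallest suitable $\vec W$.

## 4 Theoretical Foundations

An *image* is a vector in $D^n$, where $\{0,1\}\subseteq D\subseteq[0,1]$. A *network* $\mathcal N$ is an acyclic graph whose sources are the pixels. Every other node is a *neuron* $h$ with an equation $h=\phi_h(p_1,\dots,p_k)$, and each argument is a *connection*. The output neuron $o$ gives the label $\mathcal N(y)$. In a *two-class* network, $\phi_o$ takes only the values 0 and 1. We write $h(y)$ for the value of $h$ in the ordinary run on $y$.

A neuron is *unate* if each argument of $\phi_h:\mathbb R^k\to\mathbb R$ is either *positive*, meaning that $\phi_h$ is everywhere non-decreasing in it, or *negative*, meaning that it is everywhere non-increasing. A neuron is *standard* if it takes a maximum or applies a non-decreasing activation to an affine function. Standard neurons are unate. They include convolution, ReLU, pooling, residual addition, and thresholds, with weights of either sign.

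For a set $W$ of neurons, let
$$\mathcal N(y\mid W\leftarrow y')$$
be the output on $y$ when each $h\in W$ is frozen at $h(y')$. In this *patched run*, each neuron is either *stale* (frozen) or *fresh* (computed from the current values of its arguments).

Fix an image $x$ and a masking image $z$. Binary variables $V_1,\dots,V_n$, set by the context, select the image whose $i$th pixel is $x_i$ if $V_i=1$ and $z_i$ otherwise.

- The *closed model* has one further variable $O$, which is 1 exactly when the selected image has label $\mathcal N(x)$. This is the model of Chockler et al. (2026), with its single internal node merged into $O$.
- The *open model* also has a variable for each neuron. Here $O=1$ exactly when $o=\mathcal N(x)$.

A *pixel cause* is a set of variables $V_i$ whose actual values are an actual cause of the actual value of $O$. When $\mathcal N(z)\ne\mathcal N(x)$, we call the pixel causes in the fully masked context *explanations*. In the closed model, these are the single-context explanations of Chockler et al. (2026, Appendix A).

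Let $y'$ be the image selected by the context, and let $y$ be the image selected after toggling the mask variables in a set $X$. Say that $X$ *flips* the closed model if $\mathcal N(y)$ and $\mathcal N(y')$ give different values of $O$. It flips the open model if $\mathcal N(y\mid W\leftarrow y')$ and $\mathcal N(y')$ do so for some $W$. Mask variables do not depend on each other, so holding one at its actual value has no effect. This gives the following.

**Observation 4.1.** *In either model, the pixel causes are the minimal flipping sets. Every set that flips the closed model flips the open model.*

**RQ1** *How much can explanations change when the neurons are added to the causal model?*

**Proposition 4.2.** *Let $x=1^n$ and $z=0^n$. Let $\mathcal N$ have $m=100n$ hidden ReLU neurons and output 1 exactly when*
$$\sum_{j=1}^m a_j\,\mathrm{ReLU}(w_j\cdot y)\ge 10n,$$
*where the $a_j$ are uniform signs, the $w_j$ are standard Gaussian vectors, and all are independent. The probability that $\mathcal N(x)=1$ tends to a positive constant. Given this event, with probability $1-o(1)$, every explanation in the closed model has more than $\frac12\sqrt{n/\ln n}$ pixels, and every single pixel is an explanation in the open model.*

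The proof is in Appendix A. We want to exclude any such disagreement.

**Definition 4.3.** A network is *faithful* if its open and closed models have the same pixel causes for all $x$, all $z$, and all contexts. It is *patch-proof* if
$$\mathcal N(y\mid W\leftarrow y')\in\{\mathcal N(y),\mathcal N(y')\}\qquad\text{for all }y,y',W.$$

**Lemma 4.4.** *Patch-proof networks are faithful. In a faithful network, each pixel cause has the same degree of responsibility in both models.*

*Proof.* If a patched run changes $O$, its output is not $\mathcal N(y')$. In a patch-proof network it is therefore $\mathcal N(y)$, so the two models have the same flipping sets. In a faithful network, every pixel cause $X$ is witnessed by $W=\emptyset$, so its responsibility is $1/|X|$ in both models. ∎

In particular, the exact responsibility map of a faithful network is the same in both models.

## 5 The Sealing Algorithm

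**RQ2** *Does every classifier have an efficient implementation for which explanations do not change?*

We first build a component in which freezing can push the output in only one direction. We then combine three such components so that this direction is always harmless.

### 5.1 Twin Networks

Let $\mathcal N$ be a two-class network of unate neurons. Its *twin with offset $\lambda$*, written $\mathrm{Tw}(\lambda)$, has two neurons $p^+,p^-$ for each node $p$ of $\mathcal N$. For a pixel, these are the *rails*
$$y_i^+=y_i+\lambda,\qquad y_i^-=y_i-\lambda .$$
For a neuron $h$, both $h^+$ and $h^-$ use the equation $\phi_h$. The neuron $h^+$ reads $p^+$ in each positive argument and $p^-$ in each negative one. The neuron $h^-$ does the reverse. The output of the twin is $o^+$, which is always 0 or 1.

**Lemma 5.1.** *Run a twin on $y\in[0,1]^n$, allowing each rail its own offset. Let any of its neurons, and any connections between them, be frozen at values from ordinary runs of the twin on arbitrary images in $[0,1]^n$.*

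1. *If all fresh rails have offset at least 0, and all stale values come from runs with offset 1, then $o^+\ge\mathcal N(y)$.*
2. *If all fresh rails have offset at most 0, and all stale values come from runs with offset $-1$, then $o^+\le\mathcal N(y)$.*

*Proof.* Call a value of $p^+$ *outer* if it is at least $p(y)$, and a value of $p^-$ outer if it is at most $p(y)$. By unateness, a neuron $h^\pm$ computed from outer arguments has an outer value.

In an ordinary run on any $y'$ with offset 1, the rails are outer, because $y'_i+1\ge y_i\ge y'_i-1$. Hence all values in that run are outer, and so all stale values in part 1 are outer. Fresh rails with non-negative offset are outer too. By induction in topological order, every value in the patched run is outer, including that of $o^+$.

For part 2, reverse the inequalities in the definition of outer. Unateness preserves the reversed inequalities as well. With offset $-1$, the rails on $y'$ have values $y_i'-1\le y_i$ and $y'_i+1\ge y_i$, as required, and the same induction applies. ∎

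### 5.2 Combining the Twins

> **Algorithm 1:** $\mathit{seal}(\mathcal N)$
>
> **Input:** a two-class network $\mathcal N$ of unate neurons
> **Output:** an equivalent patch-proof network
>
> 1. $U\leftarrow$ the output neuron of a copy of $\mathcal N$
> 2. $R\leftarrow$ the output neuron of $\mathrm{Tw}(U)$
> 3. $T\leftarrow$ the output neuron of $\mathrm{Tw}(U-1)$
> 4. **return** the combined network, with the output of $\mathrm{Tw}(R+T-1)$ as its output

All four parts read the same pixels. The neuron $U$ is an unprotected first answer. The neuron $R$ will be reliable on class 1, and $T$ on class 0.

**Theorem 5.2.** *Let $\mathcal N$ be a two-class network with $s$ unate neurons, $e$ connections, and depth $d$. Then $\mathit{seal}(\mathcal N)$ computes the same function on $[0,1]^n$ and is patch-proof. It has $7s$ neurons that reuse equations of $\mathcal N$, $6n$ affine neurons, $O(e+n)$ connections, and depth at most $3d+2$.*

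*Moreover, its output on $y$ is unchanged if any neurons, and any connections that do not leave a pixel, are frozen at their values on images with label $\mathcal N(y)$. A different image may be used for each.*

*Proof.* Each twin has $2s$ copied neurons and $2n$ rails, and the twins in lines 2 and 3 run in parallel. This gives the bounds on size and depth.

Consider an ordinary run, and apply Lemma 5.1 with nothing frozen. If $\mathcal N(y)=1$, the first two offsets are non-negative, so $R=T=1$. The last offset is then 1, so the output is 1. The case $\mathcal N(y)=0$ is symmetric. All ordinary runs thus have one of two forms:

| label | $U=R=T$ | offset for $R$ | offset for $T$ | last offset | output |
|---|---|---|---|---|---|
| 1 | 1 | 1 | 0 | 1 | 1 |
| 0 | 0 | 0 | $-1$ | $-1$ | 0 |

Now let $b=\mathcal N(y)$, and let all stale values come from images with label $b$. Whatever is frozen, the values read from $U$, $R$, and $T$ lie in $\{0,1\}$.

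Suppose $b=1$. In the twin for $R$, stale values come from offset 1, and fresh rails have offset $U\ge0$. Lemma 5.1(1) gives $R=1$. A frozen connection from $R$ also carries 1. In the last twin, stale values again come from offset 1, and fresh rails have offset $R+T-1=T\ge0$. The output is therefore 1.

Suppose $b=0$. In the twin for $T$, stale values come from offset $-1$, and fresh rails have offset $U-1\le0$. Lemma 5.1(2) gives $T=0$, and a frozen connection from $T$ also carries 0. In the last twin, stale values come from offset $-1$, and fresh rails have offset $R-1\le0$. The output is therefore 0.

This proves the last assertion, and hence patch-proofness when $\mathcal N(y)=\mathcal N(y')$. When the labels differ, both outputs are allowed. ∎

Unateness is a mild restriction. A function $\phi$ that is $L$-Lipschitz in each argument is computed by the two unate neurons $g=\phi(p)+L\sum_jp_j$ and $h=g-L\sum_jp_j$. Non-monotone activations such as GELU therefore cost another factor of at most two.

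### 5.3 Illustrative Example

Take two pixels and the neurons $h_1=\mathrm{ReLU}(y_1)$ and $h_2=\mathrm{ReLU}(y_1-y_2)$. Let the output be 1 when $h_1-h_2\ge\frac12$. Since $h_1-h_2=\min(y_1,y_2)$, this tests whether both pixels are bright.

For $x=(1,1)$ and $z=(0,0)$, the only explanation in the closed model contains both pixels. In the open model, the first pixel suffices: unmask it and freeze $h_2$ at 0.

The same patch fools $U$ in the sealed network. In the twin for $T$, however, the stale values are $h_1^+=0$ and $h_2^-=2$, so freezing the inhibitory neuron keeps it switched on. Every patched run on $(1,0)$ has $h_1^+\le1$ and $h_2^-\ge1$, and hence $T=0$. The same inequalities then hold in the last twin, and the output is 0.

### 5.4 More Than Two Classes

Sealing each bit of the label separately is not enough, since a mixture of the bits of two labels may encode a third. No fixed binary code avoids this: the bitwise majority of three codewords is a mixture of any two of them (compare Hollmann et al. 1998). We use a second code that is switched on only when the first one fails.

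**Theorem 5.3.** *Let $\mathcal N$ have $s$ unate neurons, including $C\ge2$ binary class indicators, exactly one of which is 1 on each image. Its label is computed by a patch-proof network with $O((s+n)\log C)$ neurons. The output neuron is a look-up table on $O(\log C)$ bits. Every other neuron is standard or reuses an equation of $\mathcal N$.*

*Proof.* Assign words $\alpha(c),\beta(c)\in\{0,1\}^m$ to each class $c$ so that:

1. whenever $c\notin\{p,q\}$, some $j$ has $\alpha_j(c)=1$ and $\alpha_j(p)=\alpha_j(q)=0$;
2. whenever $p\ne p'$ and $q\ne q'$, some $j$ has $\alpha_j(p)=\beta_j(q)=1$ and $\alpha_j(p')=\beta_j(q')=0$.

There are at most $2C^4$ requirements. Independent uniform words violate each with probability at most $(15/16)^m$, so $m=O(\log C)$ suffices. Condition 1 makes $\alpha$ injective.

For each $j$, let $A_j$ be the output of a sealed network for $y\mapsto\alpha_j(\mathcal N(y))$. Let $B_j$ be the output of a sealed network for
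$$F_j(y,a)=\begin{cases}\alpha_j(\mathcal N(y))&\text{if }a=\alpha(c)\text{ for some }c,\\ \beta_j(\mathcal N(y))&\text{otherwise,}\end{cases}$$
with its inputs $a\in\{0,1\}^m$ connected to $A=(A_1,\dots,A_m)$. Before sealing, each of these $2m$ networks needs a copy of $\mathcal N$ and $O(C)$ threshold neurons. Since $C\le s$, the size bound follows.

The output neuron reads $A$ and $B$. If $A=\alpha(c)$, it returns $c$. Otherwise it forms
$$P=\{(p,q): B_j\in\{\alpha_j(p),\beta_j(q)\}\text{ for all }j\}.$$
If the pairs in $P$ have a common first entry, it returns that entry. If not, it returns the second entry of the lexicographically first pair. The value for empty $P$ is arbitrary.

Consider a patched run, with $p=\mathcal N(y')$ and $q=\mathcal N(y)$. By Theorem 5.2, $A_j\in\{\alpha_j(p),\alpha_j(q)\}$ for all $j$. If $A=\alpha(c)$, condition 1 gives $c\in\{p,q\}$.

Otherwise, the network for $B_j$ runs on $(y,A)$ with stale values from its ordinary run on $(y',\alpha(p))$. Theorem 5.2 gives $B_j\in\{\beta_j(q),\alpha_j(p)\}$, so $(p,q)\in P$. If all first entries in $P$ agree, the output is $p$.

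Suppose instead that two pairs in $P$ have different first entries. By condition 2, any two such pairs have the same second entry. Every other pair differs in its first entry from one of these two, so all second entries agree, and the output is $q$.

Taking $y'=y$ shows that ordinary runs give the correct label. ∎

Together with Lemma 4.4, these theorems answer **RQ2** affirmatively.

## 6 The Limits of Sealing

Our lower bounds concern binary images. A *monotone real circuit* has gates with at most two inputs, each computing an arbitrary non-decreasing real function. Circuits of two-input AND and OR gates without negation are a special case.

**Fact 6.1** (Tardos 1988; Pudlák 1997). *For infinitely many $n$, there is a monotone function $f_n:\{0,1\}^n\to\{0,1\}$ with Boolean circuits of size $n^{O(1)}$ whose monotone real circuits all have size $2^{n^{\Omega(1)}}$.*

Tardos gives a polynomial-time monotone function that accepts $k$-cliques and rejects $(k-1)$-colorable graphs. For suitable $k$, Pudlák's lower bound applies to every function with this property.

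### 6.1 Binary Neurons

**RQ3** *Which types of neuron make an efficient faithful implementation possible?*

Let $\mathcal B$ be a finite set of Boolean gates containing two-input AND and OR. In a *$\mathcal B$-network*, each neuron applies a gate of $\mathcal B$ to pixels, earlier neurons, their negations, or constants. Its open model is a binary causal model.

A gate *zigzags* if its value alternates along a sequence of four inputs in which each coordinate changes at most once. Majority zigzags along $100,110,010,011$. No two-input gate zigzags, and neither does AND or OR of any arity.

**Theorem 6.2** (Dichotomy). *The following hold, with constants depending only on $\mathcal B$.*

1. *If some gate of $\mathcal B$ zigzags, every $\mathcal B$-network with $s$ neurons has an equivalent patch-proof $\mathcal B$-network with $O(s+n)$ neurons.*
2. *If no gate of $\mathcal B$ zigzags, a faithful $\mathcal B$-network with $s$ neurons for a non-constant monotone function yields a monotone AND/OR circuit of size $O(s)$ for it. In particular, $f_n$ has polynomial-size $\mathcal B$-networks, but its faithful ones have size $2^{n^{\Omega(1)}}$.*

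### 6.2 Freezing Connections

**RQ4** *Does the answer survive if connections, too, are variables of the model?*

Call a network *connection-faithful* if it is faithful after an identity neuron is inserted on every connection. The sealed network already tolerates the freezing of all connections except those leaving the pixels. Removing this exception has exponential cost, regardless of depth and numerical precision.

**Theorem 6.3.** *Suppose a connection-faithful two-class network of standard neurons, with $e$ connections, computes a non-constant monotone function $f$ on binary images. Then $f$ has a monotone real circuit of size $O(e)$. In particular, $f_n$ requires $2^{n^{\Omega(1)}}$ connections, although it has a patch-proof network of standard neurons of polynomial size.*

Both theorems are proved in Appendix B.

### 6.3 Discussion

**Comparison with hazard-free circuits.** Mark as unknown the pixels on which $y$ and $y'$ differ. By induction, a gate with a definite three-valued output has that value in every patched run, even with frozen connections. If the circuit is hazard-free, every set that flips its open model therefore contains one that flips its closed model. Hazard-free circuits are thus connection-faithful, and both of our lower bounds imply the exponential separation of Ikenmeyer et al. (2019), up to the exponent.

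Sealed networks need not be hazard-free. They use the fact that all readers of a variable in a causal model see the same value. On the other hand, they protect a pair of images with equal labels even if images between them have another label, a case that hazard-freeness leaves unconstrained.

**Scope.** Sealing needs access to the weights, and it preserves labels but not confidence scores. It does not show that a given trained network is faithful. It shows that the black-box explanations of that network are exactly the white-box explanations of an equivalent network of comparable size.

## 7 Conclusions and Future Work

The depth-2 model omits every contingency involving hidden neurons, and these contingencies can determine the explanations entirely. We showed that they can be made irrelevant at constant cost for two classes, and at logarithmic cost in the number of classes in general. The cost becomes exponential for gates that do not zigzag, and when every connection is a variable.

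We do not know whether the factor $\log C$ is necessary, or how far the factor 7 can be reduced. It would also be useful to know whether a real-valued confidence can be protected at constant cost, so that every patched score lies between the scores of the two images.

## A Explanations in a Random Network

*Proof of Proposition 4.2.* Let $g(S)$ be the score when exactly the pixels in $S$ are unmasked. Since $g(\emptyset)=0$, we have $\mathcal N(z)=0$. By the central limit theorem, $g(\{1,\dots,n\})/\sqrt{mn}$ converges to a centered Gaussian of variance $\frac12$. As $10n=\sqrt{mn}$, the probability that $\mathcal N(x)=1$ has a positive limit. It therefore suffices to prove the other claims without conditioning.

For non-empty $S$, the score is a sum of $m$ independent copies of $a\,\mathrm{ReLU}(\xi)$, with $\xi$ a centered Gaussian of variance $|S|$. Each satisfies
$$\mathbb E\,e^{ta\,\mathrm{ReLU}(\xi)}=\mathbb E\cosh(t\,\mathrm{ReLU}(\xi))\le\mathbb E\cosh(t\xi)=e^{t^2|S|/2}.$$
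Hence $\Pr[g(S)\ge10n]\le e^{-n/(2|S|)}$. For $k=\frac12\sqrt{n/\ln n}$, the probability that some set of at most $k$ pixels gives label 1 is at most
$$n^ke^{-n/(2k)}=e^{-\frac12\sqrt{n\ln n}}=o(1).$$

In the open model, freeze all neurons with $a_j=-1$ at their value 0 on $z$, and unmask only pixel $i$. The score is a sum of $m$ independent, identically distributed, non-negative terms, whose law does not depend on $n$ and whose mean is $1/(2\sqrt{2\pi})>0.19$. By a Chernoff bound, it falls below $10n=0.1m$ with probability $e^{-\Omega(m)}$. A union bound over $i$ completes the proof. ∎

## B The Complexity of Faithful Networks

Both lower bounds use only one image, one masking value, and the fully masked and fully unmasked contexts.

**Lemma B.1.** *Let a faithful two-class network compute a non-constant monotone function $f$ on binary images. If $f(y)=b$, then $\mathcal N(y\mid W\leftarrow b^n)=b$ for every $W$.*

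*Proof.* Take $x=1^n$ and $z=0^n$, and the context that selects $b^n$. Note that $f(b^n)=b$. If the patched output is not $b$, the set on which $y$ differs from $b^n$ contains a pixel cause of the open model. By faithfulness, this cause flips the closed model. Some image between $b^n$ and $y$ then has label $1-b$, contradicting monotonicity. ∎

*Proof of Theorem 6.2(1).* Take a zigzag sequence for a gate of $\mathcal B$, reversed if necessary so that its values are $0,1,0,1$. Its three steps change disjoint sets of coordinates. Let one Boolean variable control each set, and fix the remaining coordinates. A single neuron then computes a function $H$ with
$$H(0,0,0)=0,\quad H(1,0,0)=1,\quad H(1,1,0)=0,\quad H(1,1,1)=1.$$

At constant cost per neuron, rewrite the given network using AND and OR with possibly negated arguments. These neurons are unate. We apply Algorithm 1 with Boolean rails. Each twin has a neuron $\rho_\ell$ for every literal $\ell\in\{y_i,\neg y_i\}$, and uses $y_i^+=\rho_{y_i}$ and $y_i^-=\neg\rho_{\neg y_i}$.

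The proof of Lemma 5.1 uses offsets only through inequalities on the rails. It remains valid under the following translation:

| offset | $=1$ | $\ge0$ | $\le0$ | $=-1$ |
|---|---|---|---|---|
| Boolean rail | $\rho_\ell=1$ | $\rho_\ell\ge\ell(y)$ | $\rho_\ell\le\ell(y)$ | $\rho_\ell=0$ |

Use $\rho_\ell=U\vee\ell$ in the twin for $R$, and $\rho_\ell=U\wedge\ell$ in the twin for $T$. As in Theorem 5.2, $R$ and $T$ equal the label in ordinary runs. In a patched run with $\mathcal N(y)=\mathcal N(y')=b$, we have $R=1$ if $b=1$, and $T=0$ if $b=0$.

In the last twin, use seven neurons for each literal:
$$g_1=H(R,\neg\ell,T),\qquad g_2=R\wedge g_1,\qquad g_3=T\vee g_2,\qquad g_4=T\vee\ell,$$
$$g_5=g_3\wedge g_4,\qquad g_6=R\wedge\ell,\qquad\rho_\ell=g_5\vee g_6.$$
In ordinary runs, label 1 gives $g_3=g_4=g_5=\rho_\ell=1$, and label 0 gives $g_2=g_3=g_5=g_6=\rho_\ell=0$. It remains to show that in the patched run $\rho_\ell=b$ whenever $\ell(y)=b$. We use the fact that a neuron's value is determined if its stale and fresh values agree.

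*Case $b=\ell(y)=1$, so that $R=1$.* If $\ell(y')=1$, then $g_6=1$, and so $\rho_\ell=1$. Suppose $\ell(y')=0$. The stale values of $g_1$ and $g_2$ are then $H(1,1,1)=1$. If $T=0$, the fresh value of $g_1$ is $H(1,0,0)=1$, so $g_1=g_2=g_3=1$. If $T=1$, then $g_3=1$ directly. In both cases $g_4=1$, so $g_5=\rho_\ell=1$.

*Case $b=\ell(y)=0$, so that $T=0$.* Here $g_6=0$, so it suffices to show $g_5=0$. If $\ell(y')=0$, then $g_4=g_5=0$. Suppose $\ell(y')=1$. The stale value of $g_1$ is then $H(0,0,0)=0$. If $R=1$, its fresh value is $H(1,1,0)=0$, so $g_1=g_2=0$. If $R=0$, then $g_2=0$ directly. In both cases $g_3=g_5=0$.

The translated Lemma 5.1 now shows that the last twin outputs $b$. The total size is $O(s+n)$. ∎

*Proof of Theorem 6.2(2).* Let the network compute $f$, and freeze the set $W$ of neurons with $h(0^n)=h(1^n)$. This is simultaneously a patch from $0^n$ and from $1^n$. By Lemma B.1, the patched network still computes $f$ on every input.

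For each remaining node put $\tilde h=h\oplus h(0^n)$. This leaves the pixels and the output unchanged. Each remaining neuron $\tilde h$ is a function $\psi$ of the values $\tilde p$ of its unfrozen parents. The runs on $0^n$ and $1^n$ show that $\psi(\vec0)=0$ and $\psi(\vec1)=1$.

If $\psi$ were not monotone, there would be $a\le a'$ with $\psi(a)=1$ and $\psi(a')=0$. Along $\vec0,a,a',\vec1$, each argument of the gate would change at most once while its value alternated. The gate would zigzag, contrary to assumption. So every $\psi$ is monotone, and since its arity is bounded, it can be replaced by $O(1)$ AND and OR gates. Fact 6.1 gives the last claim. ∎

*Proof of Theorem 6.3.* For each node choose $\sigma_h\in\{-1,1\}$ with $\sigma_h h(1^n)\ge\sigma_h h(0^n)$, and put $\tilde h=\sigma_hh$. The pixels and the output have sign 1.

Give a connection from $p$ to $h$ the sign $\epsilon=-1$ if it has negative weight, and $\epsilon=1$ otherwise. Call it *contrary* if $\sigma_p\epsilon\sigma_h=-1$. Then $\tilde h$ is non-increasing in $\tilde p$ along contrary connections, and non-decreasing along all others.

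Let $F_b$ be the function computed when all contrary connections are frozen at their values on $b^n$. Apply Lemma B.1 to the network with an identity neuron on every connection. It gives $f\le F_1$ and $F_0\le f$.

Since $\tilde p(1^n)\ge\tilde p(0^n)$, induction in topological order shows that, on any input, each $\tilde h$ is no larger in the network for $F_1$ than in the network for $F_0$. Hence
$$f\le F_1\le F_0\le f,$$
and so $F_0=f$.

In the network for $F_0$, a neuron $h=\psi(\sum_jw_jp_j+c)$ becomes
$$\tilde h=\sigma_h\,\psi\Big(\sigma_h\sum_{j\text{ not contrary}}|w_j|\,\tilde p_j+c'\Big)$$
for a constant $c'$. This is a non-decreasing function of a sum with non-negative weights. A maximum becomes a maximum or a minimum of the remaining $\tilde p_j$ and constants. Each neuron can therefore be replaced by a number of monotone real gates linear in its number of connections, giving a circuit of size $O(e)$.

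The lower bound for $f_n$ follows from Fact 6.1. For the upper bound, write a polynomial-size Boolean circuit for $f_n$ with threshold neurons and apply Theorem 5.2. ∎
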